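# Universal Slow Dynamics in Resistive Networks of Identical Van der Pol Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters that are controlled as Van der Pol oscillators and joined by resistors obey a gradient system after averaging, so they are expected to settle to a sinusoidal steady state. We show that the unaveraged dynamics can instead be essentially arbitrary. For every value $\varepsilon>0$ of the nonlinearity, any smooth vector field on a torus is approximated in $C^1$ by the phase differences of some network of identical unloaded oscillators, joined by lines of equal and sufficiently small conductance. The approximation holds on a locally attracting invariant torus and on a slow time scale, up to a finite covering and two extra rotating angles. This follows from a classification: identical phase oscillators on undirected graphs are universal in this sense exactly when their coupling function is neither odd nor even. If unequal conductances are allowed, one resistive network serves for all sufficiently small $\varepsilon$. In the other direction, for almost every conductance matrix, all solutions tend to periodic orbits or to rest once $\varepsilon$ is small enough. Removing the oscillator's third-harmonic term gives convergence to the set of sinusoidal steady states on every resistive network, for every $\varepsilon$.

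## I. Introduction

Virtual oscillator control (VOC) operates an islanded microgrid without communication by making each inverter imitate a nonlinear oscillator [2], [3]. Its appeal over droop control is that it acts on instantaneous waveforms. One therefore hopes that it brings the network to a sinusoidal steady state from any initial condition.

Sinha, Dörfler, Johnson and Dhople [1] supported this hope for Van der Pol oscillators. They averaged the dynamics over an AC cycle and identified droop laws in the result. They then used a gradient structure to prove convergence of the averaged system on resistive networks of any topology, under a condition satisfied by weak lines and light loads. Averaging is valid only for small nonlinearity $\varepsilon$ and for about $1/\varepsilon$ cycles. This leaves open whether the oscillators themselves converge. The extension to inductive lines is also left open in [1].

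Our first contribution shows that no topology-independent convergence theorem is possible in either setting. We prove that a phase model of identical oscillators on undirected graphs is a gradient system if its coupling function is odd, preserves volume if it is even, and is *universal* otherwise (Theorem 1). Universality means that the wiring diagram alone can be chosen to approximate any prescribed smooth flow on a torus, in the sense of Definition 1. We then prove that weakly and resistively coupled Van der Pol oscillators are universal for every $\varepsilon>0$ (Theorem 2). So is the averaged model of [1] on lines with any common impedance angle in $(0,\pi/2)$.

Our second contribution concerns a fixed network as $\varepsilon\to0$. For each prescribed flow and accuracy there is one resistive network, covered by the convergence theorem of [1], that approximates the flow for *all* small $\varepsilon$ (Theorem 3). Such networks are exceptional, since for almost every conductance matrix the unaveraged system converges when $\varepsilon$ is small (Theorem 4). The obstruction is the third harmonic, and deleting it restores convergence on all resistive networks (Proposition 1).

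The networks we construct are large, meshed and weakly coupled, and their attractors are local. They do not conflict with synchronization theorems that require strong coupling [2]–[5] or initial phases in a sector [6].

Chaos has been found numerically among identical phase oscillators with specially chosen coupling functions [7] and in conservative phase networks [8]. Kuznetsov [9] produced a hyperbolic attractor from Van der Pol oscillators with periodic modulation and nonlinear coupling. Nijholt, Pereira, Queiroz and Turaev [10] proved that suitably chosen diffusive coupling can make stable systems chaotic. Here the oscillator and the coupling law are both prescribed. We know of no earlier universality theorem under this restriction.

Several ideas in the proofs come from elsewhere. Realizing vector fields on invariant manifolds follows Poláčik [11] and Vakulenko [12]. Tao [13] used Nash's embedding theorem to prove universality of potential wells. Our constraints on phases form a planar linkage, in the tradition of Kempe [14], and the approximation step adapts an argument for neural networks [15]. Twisted states [16] and continua of stable states [17] are known in Kuramoto networks. The complex singularities used in Theorem 2 were described by Smith [18], and the frequency shift behind Theorem 3 is Groszkowski's effect [19].

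Section II fixes the models. Section III proves the classification and applies it to VOC. Section IV treats a fixed network, Section V gives the convergence results, and Section VI concludes.

## II. Notation and Preliminaries

### A. Inverter and Network Model

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and take powers of vectors entrywise. The space $\mathbb C^N$ carries the real inner product $\operatorname{Re}z^*w$.

Consider $N$ identical inverters with the parameters $L,C,\alpha,k,\kappa$ of [1]. Measure time in units of $\sqrt{LC}$, voltage in units of $\sqrt{4\alpha/3k}$, and conductance in units of $\alpha/\kappa$. With $\varepsilon=\alpha\sqrt{L/C}$, the dynamics are

$$\dot x=v,\qquad \dot v=-x+\varepsilon\left(v-\tfrac43v^3-Qv\right).\tag{1}$$

Here $(Qv)_j=g_jv_j+\sum_\ell g_{j\ell}(v_j-v_\ell)$, with loads $g_j\ge0$ and line conductances $g_{j\ell}=g_{\ell j}\ge0$. The network is *unloaded* if every $g_j$ is zero.

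Put $Z=v+\mathrm ix$ and

$$H(z)=\tfrac12z^*Qz+\tfrac14\sum_j(|z_j|^2-1)^2 .$$

Since $\frac43v^3=|Z|^2v+\frac13\operatorname{Re}Z^3$, system (1) is exactly

$$\dot Z=\mathrm iZ-\varepsilon\operatorname{Re}\left(\nabla H(Z)+\tfrac13Z^3\right).\tag{2}$$

The averaged model of [1] is $\dot z=\mathrm iz-\frac\varepsilon2\nabla H(z)$, a gradient system in the rotating frame.

### B. Phase Models

More generally, consider smooth identical oscillators on a simple undirected graph:

$$\dot y_j=f(y_j)+g\sum_{\ell\sim j}U(y_j,y_\ell).\tag{3}$$

We assume that $f$ has an exponentially stable limit cycle of frequency $\Omega$. Let $\Theta$ be its asymptotic phase, and let $y^*(s)$ be the point of the cycle with phase $s$. The *coupling function* is

$$\Gamma(\theta)=\frac1{2\pi}\int_{\mathbb T}D\Theta(y^*(s))\,U\big(y^*(s),y^*(s+\theta)\big)\,ds=\sum_{n\in\mathbb Z}\gamma_ne^{\mathrm in\theta}.$$

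The associated *phase model* is

$$\dot\theta_j=\sum_{\ell\sim j}\Gamma(\theta_\ell-\theta_j).\tag{4}$$

### C. Invariant Manifolds

A compact invariant $C^1$ manifold is *normally attracting* if the linearized flow contracts normal directions exponentially, and faster than any tangent direction. Such a manifold attracts a neighborhood of itself. A normally attracting manifold of the flow restricted to it is normally attracting in the whole space.

Let $R$ generate the common phase shift, so that $R=(1,\dots,1)$ on $\mathbb T^N$ and $R=\mathrm iz$ on $\mathbb C^N$. A vector field is *symmetric* if it commutes with this shift. We use three standard facts [20]–[22]. All remainders are measured in $C^1$.

**(F1) Persistence.** A normally attracting manifold survives a $C^1$-small perturbation and moves little in $C^1$. If the unperturbed field is symmetric and the manifold is shift-invariant, this remains true after adding $\Omega R$, uniformly in $\Omega\in\mathbb R$. Indeed, the unperturbed time-one maps then form a compact family.

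**(F2) Slow drift.** Let $f_0,f_1$ be smooth symmetric fields, and let $\mathcal M$ be a shift-invariant, normally attracting manifold of zeros of $f_0$. The map $\varpi$ sending a nearby point to its limit under $f_0$ is smooth, commutes with the shift, and satisfies $D\varpi\,f_0=0$. On $\mathcal M$, its derivative is the projection $\Pi$ onto $T\mathcal M$ along the range of $Df_0$. Hence, by (F1), the field $\Omega R+f_0+\eta f_1+o(\eta)$ has a normally attracting manifold near $\mathcal M$ for small $\eta$. After identification with $\mathcal M$ by $\varpi$, the field on it is

$$\Omega R+\eta\big(\Pi f_1+o(1)\big).$$

**(F3) Phase reduction.** For a fixed graph and small $g$, system (3) has a normally attracting $N$-torus, of any prescribed finite smoothness. In coordinates within $O(g)$ of the phases, the field on it is $\Omega R$, plus $g$ times the right side of (4), plus $O(g^2)$.

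**Definition 1.** Let $X$ be a smooth vector field on $\mathbb T^d$, and let $0<\delta<1$. An oscillator system *realizes $X$ within $\delta$* if it has a normally attracting torus $\mathcal T$, and $C^2$ angle functions $(\phi,\sigma,\xi)$ near $\mathcal T$, with these properties:

1. The angles map $\mathcal T$ diffeomorphically onto $\mathbb T\times\mathbb T\times\mathbb T^d$.
2. On $\mathcal T$, the angles $\phi,\ \phi+\sigma,\ \phi+\xi_1,\dots,\phi+\xi_d$ are within $\delta$ of the phases of $d+2$ of the oscillators.
3. For some constants $\Omega$ and $\rho>0$, the motion on $\mathcal T$ is

$$(\dot\phi,\dot\sigma,\dot\xi)=(\Omega,0,0)+\rho\big[(0,1,X(\xi))+e\big],\qquad\|e\|_{C^1}<\delta .\tag{5}$$

A class of systems is *universal* if there is an integer $p\ge1$ such that, for all $d$, $X$ and $\delta$, some member realizes $\xi\mapsto X(p\xi)$ within $\delta$.

Thus $p\xi$ approximately follows the flow of $X$, after a constant change of time scale. The integer $p$ accommodates coupling functions such as those of period $2\pi/p$. By (F1), a realization survives small changes of parameters, including small loads and mismatches.

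## III. Universality of Weakly Coupled Identical Oscillators

We first encode a vector field in linear constraints on phasors, and then implement the constraints by a graph.

### A. Encoding a Flow in a Linkage

**Lemma 1 (Driven linkage).** *Given $X$ and $\delta$, there are an integer $M$, a complex matrix $B$ with $M$ columns, and smooth real functions $h_a$ on $\mathbb T^{d+1}$ with the following properties. Let $\mathcal M\subset\mathbb T^M$ be the torus*

$$\psi=\big(\phi,\ \phi+\sigma,\ \phi+\xi_1,\dots,\phi+\xi_d,\ \phi+h_{d+3}(\sigma,\xi),\dots,\phi+h_M(\sigma,\xi)\big),$$

*and write $\zeta_a=e^{\mathrm i\psi_a}$.*

*(a) On $\mathcal M$ we have $B\zeta=0$ and $T\mathcal M=\{w\in\mathbb R^M:B\operatorname{diag}(\zeta)w=0\}$.*

*(b) The orthogonal projection of $\omega=(-1,1,0,\dots,0)$ onto $T\mathcal M$ has the form (5) with $\Omega=0$.*

Mechanically, $\mathcal M$ describes a linkage of unit rods in a viscous medium, and $\omega$ is a constant torque on a crank with angle $\sigma$.

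*Proof.* **1) Admissible lists.** Start with the list of unimodular functions $1,e^{\mathrm i\sigma},e^{\mathrm i\xi_1},\dots,e^{\mathrm i\xi_d}$. Suppose that $q$ is a complex linear combination of listed functions, with $\operatorname{Re}q>0$ and $|q|<2$ everywhere. We may then append the two functions

$$u_\pm=\exp\mathrm i\big(\arg q\pm\arccos(|q|/2)\big).$$

Call any list obtained in finitely many such steps *admissible*.

Multiplying an admissible list by $e^{\mathrm i\phi}$ gives a torus of the stated form. Each step contributes the linear constraint $u_++u_--q=0$, which we take as a row of $B$. The numbers $u_+$ and $u_-$ are linearly independent over $\mathbb R$. The linearized constraint therefore determines the two new phase variations from the earlier ones. This proves (a) for every admissible list.

**2) Density.** Let $\mathcal V$ be the closure in $C^2(\mathbb T^{d+1},\mathbb C)$ of the union of the spans of admissible lists. It is a linear space because lists can be concatenated. We have

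$$u_+-u_-=2\mathrm iS(q),\qquad S(q)=q\,s(|q|^2),\qquad s(r)=\sqrt{1/r-1/4}.$$

Hence $S(1+tw)\in\mathcal V$ for $w\in\mathcal V$ and small complex $t$.

This expression is a convergent power series in $t$ and $\bar t$ in the Banach algebra $C^2$, so its coefficients lie in $\mathcal V$. The coefficients of $\bar t$ and $\bar t^2$ are $s'(1)\bar w$ and $\frac12s''(1)\bar w^2$. Both $s'(1)=-1/\sqrt3$ and $s''(1)=4/(3\sqrt3)$ are nonzero. Thus $\mathcal V$ is closed under conjugation and squaring, and hence under products. It contains all trigonometric polynomials, so $\mathcal V=C^2$.

**3) Choice of the metric.** Let $\mathsf g=\sum_ad\psi_a^2$ be the metric induced on $\mathcal M$. The projection $Y$ in (b) solves

$$\mathsf g(Y,\cdot)=\sum_a\omega_a\,d\psi_a=d\sigma .$$

Consider the Riemannian metric $\mathsf g_X=d\sigma^2+|d\xi-X(\xi)\,d\sigma|^2$ on $\mathbb T^{d+1}$. By Nash's theorem [23], every smooth compact Riemannian manifold embeds smoothly and isometrically in a Euclidean space. After scaling and translating such an embedding, we obtain $c>0$ and functions $k_1,\dots,k_L$ with values in $(0,\pi/2)$ such that $\sum_ldk_l^2=c\,\mathsf g_X$. The phases $\phi\pm k_l$ induce the positive definite metric

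$$\mathsf g_*=\sum_{l,\pm}(d\phi\pm dk_l)^2=2L\,d\phi^2+2c\,\mathsf g_X .$$

It satisfies $\mathsf g_*\big((0,1,X),\cdot\big)=2c\,d\sigma$.

By part 2, some admissible list spans functions $q_l$ that are arbitrarily $C^2$-close to $2\cos k_l$. The pair generated by $q_l$ has phases $C^2$-close to $\pm k_l$. Append each of these $L$ pairs $m$ times. For large $m$ the earlier members of the list contribute negligibly to $\mathsf g/m$, which is then as $C^1$-close to $\mathsf g_*$ as we wish. Consequently $2cm\,Y$ is as $C^1$-close to $(0,1,X)$ as we wish. ∎

### B. Classification of Coupling Functions

**Theorem 1 (Gradient, conservative, or universal).** *Let $\Gamma:\mathbb T\to\mathbb R$ be smooth, and consider the phase models (4) on connected simple graphs.*

*(a) If $\Gamma$ is odd, they are gradient systems. If $\Gamma$ is even, they preserve volume. In neither case are they universal.*

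*(b) Otherwise they are universal, and $p$ may be any positive integer with $\operatorname{Im}\gamma_p\neq0$.*

*(c) In case (b), suppose that $\Gamma$ is the coupling function of (3). Then the graph constructed for $X$ and $\delta$ also makes (3) realize $X(p\xi)$ within $\delta$, for all sufficiently small $g>0$.*

The difficulty is that (4) has no adjustable frequencies, weights or phase lags. We obtain all three from *rotors*: groups of oscillators whose phases are locked evenly around the circle.

*Proof.* If $\Gamma$ is odd, (4) is the gradient descent of $\sum_{\text{edges}}\int_0^{\theta_\ell-\theta_j}\Gamma$. Then $\dot\theta\to0$, whereas (5) makes a phase difference grow linearly. If $\Gamma$ is even, then $\Gamma'$ is odd and (4) has zero divergence. This excludes the trapping region that would arise from accurately realizing a field with a sink. This proves (a). We prove (b) and (c) in four parts.

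**1) Enforcing the linkage.** Fix $p\ge1$ with $\operatorname{Im}\gamma_p\ne0$; one exists because $\Gamma$ is not even. Let $\varsigma$ be the sign of $\operatorname{Im}\gamma_p$ and put $\lambda=-2\mathrm i\varsigma\gamma_p$, so that $\operatorname{Re}\lambda>0$. Apply Lemma 1 with accuracy $\delta/p$ and put $K=B^*B$. On $\mathbb T^M$ consider

$$\dot\vartheta_a=G_a(\vartheta):=\eta_1\omega_a-\operatorname{Im}\Big(\lambda\sum_bK_{ab}e^{\mathrm ip(\vartheta_b-\vartheta_a)}\Big).\tag{6}$$

Let $\mathcal M_p$ be the torus of Lemma 1 with each $h_a(\sigma,\xi)$ replaced by $h_a(p\sigma,p\xi)/p$. Multiplication by $p$ maps it onto $\mathcal M$.

For $\eta_1=0$, the torus $\mathcal M_p$ consists of equilibria. With $\zeta=e^{\mathrm ip\vartheta}$ and $\tilde B=B\operatorname{diag}(\zeta)$, the Jacobian there is $J=-p\operatorname{Re}(\lambda\tilde B^*\tilde B)$. By Lemma 1(a), both $J$ and $J^{\mathrm T}$ vanish on $T\mathcal M_p$. For nonzero normal vectors $w$,

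$$w^{\mathrm T}Jw=-p\operatorname{Re}\lambda\;|\tilde Bw|^2<0 .$$

So $\mathcal M_p$ is normally attracting and $\Pi$ is the orthogonal projection. By (F2) and Lemma 1(b), system (6) realizes $X(p\xi)$ within $\delta$ for small $\eta_1>0$. Fix such an $\eta_1$. For suitable constants $\nu_a$,

$$G_a=\nu_a+\sum_{b\ne a}2\varsigma\operatorname{Re}\big(\gamma_pK_{ab}e^{\mathrm ip(\vartheta_b-\vartheta_a)}\big).$$

**2) The wiring diagram.** The function $\Gamma(s)-\Gamma(-s)$ vanishes at $0$ and $\pi$ but not identically, so its derivative is positive somewhere between. Also, $\Gamma(s)+\Gamma(-s)$ is not identically zero. We can therefore choose disjoint closed intervals $I,I'\subset(0,\pi)$ of positive length such that

$$\Gamma'(s)+\Gamma'(-s)\ge c_0>0\ \text{ on }I,\qquad\Gamma(s)+\Gamma(-s)\ne0\ \text{ on }I'.$$

Choose $t_a\ge0$ so that $\frac{t_a}{2\pi}\int_{I'}(\Gamma(s)+\Gamma(-s))\,ds-\nu_a$ is independent of $a$. Take $W_0>2\max|K_{ab}|$ and define

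$$D_{aa}=\mathbf 1_{I\cup-I}+\eta\,t_a\mathbf 1_{I'\cup-I'},\qquad D_{ab}(s)=\eta\big[W_0+2\varsigma\operatorname{Re}(K_{ab}e^{-\mathrm ips})\big]\quad(a\ne b).$$

For small $\eta>0$ these functions take values in $[0,1]$. They satisfy $D_{ba}(s)=D_{ab}(-s)$, and direct integration gives

$$\sum_b\frac1{2\pi}\int_{\mathbb T}D_{ab}(s)\,\Gamma(\vartheta_b-\vartheta_a+s)\,ds=\Omega_0+\eta\,G_a(\vartheta),\tag{7}$$

where $\Omega_0$ is a constant independent of $a$.

Let $\mathbb T_n\subset\mathbb T$ be the subgroup of order $n$. Since $0\le D_{ab}\le1$, we can choose sets $A_{ab}=-A_{ba}\subset\mathbb T_n$ whose counting measures, divided by $n$, converge weakly to $D_{ab}\,ds/2\pi$ as $n\to\infty$. We let $A_{aa}$ contain all points of $\mathbb T_n$ in $\pm I$, and otherwise only points in $\pm I'$.

Take the vertices $(a,s)\in\{1,\dots,M\}\times\mathbb T_n$, and join $(a,s)$ to $(b,s')$ when $s'-s\in A_{ab}$. The graph is simple and undirected. For large $n$ it is connected, since $A_{aa}$ contains consecutive points and no $A_{ab}$ is empty.

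The torus $\mathcal R=\{\theta_{a,s}=\vartheta_a+s\}$ is invariant under (4). After division of the vector field by $n$, the motion on it is

$$\dot\vartheta_a=\sum_b\frac1n\sum_{s\in A_{ab}}\Gamma(\vartheta_b-\vartheta_a+s).\tag{8}$$

The translates of $\Gamma$ and $\Gamma'$ are equicontinuous, so the right side of (8) converges to (7) in $C^1$.

**3) Stability of the rotors.** At a point of $\mathcal R$, the Jacobian commutes with the cyclic shift of $\mathbb T_n$. It therefore preserves $T\mathcal R$ and its orthogonal complement.

The edges within a rotor that have offsets in $\pm I$ contribute a circulant block. Its symmetric part has eigenvalues

$$-\frac1n\sum_{s\in I\cap\mathbb T_n}\big(\Gamma'(s)+\Gamma'(-s)\big)(1-\cos js),\qquad|j|\le n/2 .$$

The block vanishes on the tangent mode $j=0$. For $j\ne0$, the eigenvalues are at most $-c_1$, with $c_1>0$ independent of $j$ and of large $n$. Indeed, summing a geometric series gives

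$$\Big|\frac1n\sum_{s\in I\cap\mathbb T_n}e^{\mathrm ijs}\Big|\le\frac1{2|j|},$$

which handles all $|j|$ above a fixed bound. For the finitely many remaining $j$, the sums converge to strictly negative integrals.

For large $n$, every vertex has at most $c_2\eta n$ other edges, where $c_2$ is independent of $\eta$ and $n$. These contribute a matrix of norm at most $2c_2\eta\max|\Gamma'|$. Fix $\eta$ so that this is below $c_1/3$. Then $\mathcal R$ is normally attracting for all large $n$.

**4) Conclusion.** The field (7) realizes $X(p\xi)$ within $\delta$ by part 1. By (F1), so does (8) for large $n$. By part 3, the realizing torus is normally attracting for (4), which proves (b).

This torus is shift-invariant, and a common phase shift changes only $\phi$. Applying (F3), and then (F1) in the time variable $gt$, proves (c). ∎

**Remark 1 (Frequency droop).** For resistive coupling of zero-mean voltages, $\gamma_0$ is the derivative of an inverter's frequency with respect to its load conductance. Suppose that $\Gamma'(0)>0$, so that two weakly coupled inverters synchronize locally. Then any nonzero value of this derivative implies universality. The averaged droop laws of [1] assign it the value zero.

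**Remark 2 (Inductive lines).** If every line has admittance $ge^{-\mathrm i\varphi}$ at the nominal frequency, the averaged model becomes

$$\dot z_j=\mathrm iz_j+\frac\varepsilon2\Big[(1-|z_j|^2)z_j+ge^{-\mathrm i\varphi}\sum_{\ell\sim j}(z_\ell-z_j)\Big].$$

Its coupling function is $\frac\varepsilon2[\sin(\theta-\varphi)+\sin\varphi]$. By Theorem 1, this model is universal with $p=1$ for every $\varphi\in(0,\pi/2)$, however small.

### C. Van der Pol Oscillators

**Theorem 2 (Universality of VOC).** *For every $\varepsilon>0$ there is an integer $p\geq1$ with the following property. Given $X$ and $\delta$, there is a connected simple graph such that (1), with no loads and the same conductance $g$ on every line, realizes $X(p\xi)$ within $\delta$ for all sufficiently small $g>0$.*

No formula for $\Gamma$ is available at general $\varepsilon$. We decide its parity from the singularities of the limit cycle in complex time.

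*Proof.* The limit cycle $(x(t),v(t))$ of a single oscillator is exponentially stable, so it suffices to show that $\Gamma$ is neither even nor odd.

The adjoint equation shows that the gradient of $\Theta/\Omega$ along the cycle has the form $(P,\dot P)$, where $P$ is periodic and

$$\ddot P-\varepsilon(4v^2-1)\dot P+P=0,\qquad Pv+\dot P\dot v=1.\tag{9}$$

Let $P_n$ and $v_n$ be the Fourier coefficients of $P$ and $v$. Then $v_0=0$, and

$$\gamma_n=-\mathrm i\,\varepsilon n\Omega^2\,\overline{P_n}v_n\qquad(n\ne0).$$

**1) $\Gamma$ is not even.** If it were, every $\overline{P_n}v_n$ would be purely imaginary. But averaging the second identity in (9) gives $\sum_n(1+n^2\Omega^2)\overline{P_n}v_n=1$.

**2) The cycle has a complex singularity.** Let $|\operatorname{Im}t|<\tau_0$ be the largest strip to which $(x,v)$ extends holomorphically. The function $P$ extends to it as well, since it solves a linear equation.

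Put $k=4\varepsilon/3$. Choose a smooth function $\chi:\mathbb C\to\mathbb C$ with $\chi(v)=1/v$ for $|v|\ge1$, and let $W=x-\chi(v)/k$. Where $|v|\ge1$,

$$\dot W=\frac{\varepsilon v-x}{kv^2}.$$

Where $|v|\le1$, both $\dot x$ and $\dot v$ are $O(1+|x|)$. Thus $|dW|\le c(1+|W|)\,|dt|$ along vertical lines. Gronwall's inequality gives $|x(t)|\le c'e^{c|\operatorname{Im}t|}$.

If $\tau_0$ were infinite, this bound would make $x$ and $v$ nonconstant trigonometric polynomials. The highest harmonic of $v^3$ could then not cancel in (1). Hence $\tau_0<\infty$, and $x$ is bounded in the strip.

**3) Behavior at the boundary.** Let $\operatorname{Im}t_0=\tau_0$. If $v$ is bounded along some sequence tending to $t_0$ in the strip, Cauchy's existence theorem extends $x$, $v$ and $P$ across $t_0$. By periodicity, conjugation symmetry and maximality of the strip, this cannot happen at every such $t_0$.

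In the remaining case, $u=1/v\to0$ as $t\to t_0$. With $D=k-\varepsilon u^2+xu^3$, equations (1) and (9) give

$$\frac{dt}{du}=\frac uD,\qquad\frac{dx}{du}=\frac1D,\qquad\dot P=\frac{Pu^2-u^3}D,\qquad\frac{dP}{du}=\frac{Pu^3-u^4}{D^2}.$$

These equations are regular at $u=0$, the function $x$ is bounded, and the last equation is linear in $P$. Therefore $t$, $x$ and $P$ are holomorphic functions of $u$ near $0$, and $P=P_*+O(u^4)$ for a constant $P_*$. Using $d/dt=(D/u)\,d/du$, we find

$$\dot P=\frac{P_*u^2-u^3}k+O(u^4),\qquad\ddot P=2P_*-3u+O(u^2),\qquad P^{(3)}=-4\varepsilon v+O(1).$$

Also $t-t_0\sim u^2/2k$, so $|v|^2\sim1/(2k|t-t_0|)$.

**4) $\Gamma$ is not odd.** Write $\langle\cdot\rangle_\tau$ for the average over one period on the line $\operatorname{Im}t=\tau$. By part 3 and compactness, $P^{(3)}+4\varepsilon v$ is bounded for $0\le\operatorname{Im}t<\tau_0$, while $\langle|v|^2\rangle_\tau\to\infty$ as $\tau\uparrow\tau_0$. Hence

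$$\operatorname{Re}\big\langle\overline{P^{(3)}}\,v\big\rangle_\tau=-4\varepsilon\langle|v|^2\rangle_\tau+O\big(\langle|v|^2\rangle_\tau^{1/2}\big)\longrightarrow-\infty .$$

On the other hand, Parseval's identity gives

$$\big\langle\overline{P^{(3)}}\,v\big\rangle_\tau=\mathrm i\sum_n(n\Omega)^3\,\overline{P_n}v_n\,e^{-2n\Omega\tau}.$$

If $\Gamma$ were odd, every $\overline{P_n}v_n$ would be real, and this expression would have zero real part. This is a contradiction. ∎

**Corollary 1 (Robust chaos).** *For every $\varepsilon>0$, some unloaded network (1) with equal line conductances has a nonempty open set of initial conditions whose solutions all have a positive Lyapunov exponent. This property persists under small changes of the parameters.*

*Proof.* Choose $X$ with a nontrivial hyperbolic attractor, for example an Anosov flow embedded as an attracting submanifold. Then $X(p\xi)$ has one too. Take $e=0$ in (5). For large $T$, the time-$T/\rho$ map sends a neighborhood of $\mathbb T^2$ times the attractor strictly into itself. It also maps an unstable cone field strictly into itself and expands the vectors in it.

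These properties persist for small $\delta$, independently of $\Omega/\rho$. Since the directions normal to $\mathcal T$ contract, they extend to a neighborhood of the resulting attractor in the full state space. They are $C^1$-open, and they give every orbit in that neighborhood a positive exponent. ∎

## IV. A Fixed Network in the Quasi-Harmonic Limit

The network in Theorem 2 depends on $\varepsilon$. One might still hope that any given network converges once $\varepsilon$ is small enough. This is also false. In this section, phase means $\arg Z_j$.

**Theorem 3 (One network for all small $\varepsilon$).** *Given $X$ and $\delta$, there is a connected unloaded resistive network with $\|Q\|<\delta$ such that (1) realizes $X$ within $\delta$ for all sufficiently small $\varepsilon>0$. The rate $\rho$ is a constant multiple of $\varepsilon^2$, and every amplitude $|Z_j|$ is within $\delta$ of $1$ on the torus.*

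The conductances can be arbitrarily small, so the network satisfies the parameter condition of [1, Theorem 2]. There is no contradiction: that theorem concerns the averaged model, and the motion here takes about $\varepsilon^{-2}$ cycles. With $X$ as in Corollary 1, a single network is chaotic for all small $\varepsilon$.

*Proof.* We make the linkage an exact manifold of minima of $H$ and then compute the drift along it.

**1) The network.** Apply Lemma 1 with accuracy $\delta/2$. For a small $\beta>0$, define $r_a\in(0,1)$ and a Hermitian matrix $K$ by

$$r_a^4=1-\beta(2+\omega_a),\qquad K_{ab}=\frac{(B^*B)_{ab}}{r_ar_b}.$$

Take $W_0>2\max|K_{ab}|$ and the vertices $(a,s)\in\{1,\dots,M\}\times\mathbb T_8$. For $a\ne b$, join $(a,s)$ to $(b,s')$ with conductance

$$\frac\eta8\Big[W_0-2\operatorname{Re}\big(K_{ab}e^{-\mathrm i(s'-s)}\big)\Big].$$

Join $(a,s)$ to $(a,s\pm\pi/4)$ with the conductance $c_a$ given by

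$$(2-\sqrt2)\,c_a=1-r_a^2-\eta\big[(M-1)W_0-K_{aa}\big].$$

For $0<\eta\ll\beta$, these conductances are symmetric, positive and $O(\beta)$.

**2) A manifold of minima.** Let $\mathcal S$ be the subspace of states $z_{a,s}=y_ae^{\mathrm is}$ with $y\in\mathbb C^M$. On $\mathcal S$,

$$(Qz)_{a,s}=\big[(1-r_a^2)y_a+\eta(Ky)_a\big]e^{\mathrm is}.$$

Thus $\nabla H$ maps $\mathcal S$ into itself, and

$$H|_{\mathcal S}=4\eta\,y^*Ky+2\sum_a(|y_a|^2-r_a^2)^2+\text{const}.$$

The torus $\mathcal M'=\{y_a=r_ae^{\mathrm i\psi_a}:\psi\in\mathcal M\}$ therefore consists of critical points of $H$. By Lemma 1(a), the Hessian on $\mathcal S$ is positive semidefinite with kernel exactly $T\mathcal M'$.

The isometry $z_{a,s}\mapsto e^{-\mathrm i\pi/4}z_{a,s+\pi/4}$ preserves $H$ and has fixed space $\mathcal S$. Hence the Hessian preserves $\mathcal S$ and $\mathcal S^\perp$. To treat $\mathcal S^\perp$, first take $\eta=0$, so that the rings decouple. Write a variation on ring $a$ as $(w_s+\mathrm iw'_s)e^{\mathrm i(\psi_a+s)}$ with $w,w'$ real, and let $\Delta$ be the difference operator on the ring. The second variation is

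$$2r_a^2|w|^2+\frac{c_a}{\sqrt2}\Big(|\Delta w|^2+|\Delta w'|^2+2\sum_sw_s(w'_{s+\pi/4}-w'_{s-\pi/4})\Big).$$

The last sum has modulus at most $2|w||\Delta w'|$. If $c_a<r_a^2/\sqrt2$, the form is therefore positive unless $w=0$ and $w'$ is constant, and such variations lie in $\mathcal S$.

So the Hessian is positive definite on $\mathcal S^\perp$ for small $\beta$ and $\eta=0$. By compactness it remains so for small $\eta>0$. Thus $\mathcal M'$ is normally attracting for $f_0=-\frac12\nabla H$, and $\Pi$ is the orthogonal projection.

**3) The drift.** The Appendix shows that a near-identity change of variables turns (2) into

$$\dot z=\mathrm iz+\varepsilon f_0(z)+\varepsilon^2f_1(z)+O(\varepsilon^3),\tag{10}$$

where $f_1$ is symmetric and

$$f_1(z)_j=-\frac{\mathrm i}{16}|z_j|^4z_j\qquad\text{whenever }\nabla H(z)=0.\tag{11}$$

Apply (F2) in the time variable $\varepsilon t$. On $\mathcal M'$, the field $f_1$ turns ring $a$ with angular velocity

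$$-\frac{r_a^4}{16}=-\frac{1-2\beta}{16}+\frac\beta{16}\,\omega_a .$$

The first term is a common rotation and is absorbed in $\Omega$. The second is projected onto $T\mathcal M$ in the metric $\sum_ar_a^2\,d\psi_a^2$. As $\beta\to0$, this projection tends in $C^1$ to the one in Lemma 1(b). Choosing first $\beta$, then $\eta$, and then $\varepsilon$ small proves the theorem. ∎

## V. When the Time-Domain Dynamics Converge

### A. Generic Networks

**Theorem 4 (Generic global convergence).** *For every $N$ and Lebesgue-almost every symmetric $N\times N$ matrix $Q$, there is $\varepsilon^*(Q)>0$ with the following property. If $0<\varepsilon<\varepsilon^*(Q)$, every solution of (1) converges to the origin or to one of finitely many periodic orbits. Each of these orbits lies within $O(\varepsilon)$ of a circle of critical points of $H$.*

Conductance matrices have nonempty interior among symmetric matrices when all lines and loads may vary. The theorem makes no assertion about lower-dimensional families, such as unloaded networks. By Theorem 3, the exceptional set cannot be removed.

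*Proof.* **1) Nondegeneracy.** We show that, for almost every $Q$, the Hessian of $H$ is invertible at the origin and has kernel $\mathbb R\,\mathrm iz$ at every other critical point $z$. At the origin the Hessian is $Q-I$, so the first claim is clear.

Suppose that $\operatorname{Re}z$ and $\operatorname{Im}z$ are linearly independent. The gradient $\nabla H$ is a section of the bundle with fibre $(\mathrm iz)^\perp$. Its derivative with respect to $Q$, namely $Q'\mapsto Q'z$, maps the symmetric matrices onto that fibre. Parametric transversality gives the claim for these critical points.

Every other nonzero critical point is real after a phase shift. Its Hessian has the two blocks

$$Q-I+3\operatorname{diag}(z^2)\qquad\text{and}\qquad S=Q-I+\operatorname{diag}(z^2),$$

and $Sz=0$. The first block is invertible for almost every $Q$, by transversality on $\mathbb R^N\setminus\{0\}$. For the second, consider the pairs $(S,z)$ with $\dim\ker S=m\ge2$ and $z\in\ker S$. They form a manifold of dimension

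$$\tfrac12N(N+1)-\tfrac12m(m+1)+m<\tfrac12N(N+1).$$

The corresponding matrices $Q=S+I-\operatorname{diag}(z^2)$ therefore form a null set.

Fix $Q$ outside these null sets. The critical set of $H$ is compact, so it consists of the origin and finitely many circles.

**2) Boundedness.** Let $\varepsilon\le1$, $E=\frac12|Z|^2$ and $V=\sum_jv_j^4$. There is a constant $c$ such that

$$\dot E\le\varepsilon(c-V),\qquad|\dot Z-\mathrm iZ|\le c(1+V).$$

On an interval $[t_0,t_0+2\pi]$, either $E$ falls by at least $\varepsilon$, or $\int V\le2\pi c+1$. In the second case, both $\int|v|^2$ and $|Z(t)-e^{\mathrm i(t-t_0)}Z(t_0)|$ are bounded by constants. Since $\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm it}Z(t_0))|^2dt=\pi|Z(t_0)|^2$, so is $|Z(t_0)|$. Moreover, $E$ rises by at most $2\pi c$ on each interval. Every solution thus eventually remains in a ball independent of $\varepsilon$.

**3) Trapping.** In that ball use the coordinates (10), in which

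$$\dot H=-\tfrac\varepsilon2|\nabla H|^2+O(\varepsilon^2).$$

Fix disjoint neighborhoods of small radius $2b$ around the critical circles and the origin. Distances to these sets change at rate $O(\varepsilon)$. Hence each crossing between radii $b$ and $2b$ lowers $H$ by at least a constant $h>0$, independent of small $\varepsilon$.

The function $H$ decreases at a definite rate except within $O(\sqrt\varepsilon)$ of the critical set. There its values lie in a finite union $\mathcal I$ of intervals of total length $O(\varepsilon)$. So the length of $[\min H,H(z(t))]\setminus\mathcal I$ never increases, and it falls by at least $h/2$ at each crossing. Only finitely many crossings occur. The solution comes within $O(\sqrt\varepsilon)$ of the critical set at arbitrarily late times, so it eventually stays in one of the fixed neighborhoods.

**4) Local convergence.** Near a critical circle, the return map to an orthogonal section is

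$$y\mapsto y+\varepsilon\big(Jy+O(|y|^2)+O(\varepsilon)\big).$$

It is smooth in $(y,\varepsilon)$, and $J$ is symmetric and invertible by part 1. For small $b$ and $\varepsilon$ it has a unique nearby fixed point $y_*=O(\varepsilon)$. The form $(y-y_*)^{\mathrm T}J(y-y_*)$ increases by at least $c'\varepsilon|y-y_*|^2$ at each return, with $c'>0$. An orbit that stays nearby must therefore converge to $y_*$.

Near the origin, the remainder in (10) vanishes at $z=0$, and $\frac d{dt}z^*(Q-I)z\le-c'\varepsilon|z|^2$. A solution that stays there tends to zero. ∎

### B. Removing the Third Harmonic

Deleting the term $\frac13Z^3$ from (2) gives the classical Rayleigh–Van der Pol oscillator:

$$\dot x_j=v_j,\qquad\dot v_j=-x_j+\varepsilon\big[(1-x_j^2-v_j^2)v_j-(Qv)_j\big].\tag{12}$$

It needs no additional measurement. It has the same averaged model as (1), and so the same droop laws. The potential $H$ now decreases without any averaging.

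**Proposition 1 (Exact convergence).** *For every $\varepsilon>0$ and every resistive network, each solution of (12) approaches the set $\{\nabla H=0\}$. On that set the solutions are $Z(t)=e^{\mathrm it}Z(0)$.*

*Proof.* System (12) is $\dot Z=\mathrm iZ-\varepsilon\operatorname{Re}\nabla H(Z)$. Since $H$ is shift-invariant, $\dot H=-\varepsilon|\operatorname{Re}\nabla H|^2$. The sublevel sets of $H$ are compact, so LaSalle's principle applies. On an invariant set where $\dot H=0$, we have $\dot Z=\mathrm iZ$. Hence $\operatorname{Re}(e^{\mathrm it}\nabla H(Z(0)))=0$ for all $t$, which gives $\nabla H(Z(0))=0$. ∎

## VI. Concluding Remarks

The gradient structure of averaged VOC does not by itself limit the long-term behavior of Van der Pol inverters. At every value of the nonlinearity, suitable weak resistive networks approximate arbitrary flows in the sense of Definition 1. Convergence guarantees must therefore use more information, such as strong coupling, a generic network together with small $\varepsilon$, or a different oscillator such as (12).

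Our proofs give no useful bound on network size or on the size of the basins of attraction. It remains open whether planar or bounded-degree networks are universal, and how few inverters are needed for chaos that persists as $\varepsilon\to0$.

## Appendix: Second-Order Averaging

Write (2) as $\dot Z=\mathrm iZ+\varepsilon\Phi(Z)$. For a polynomial map $F$, let $[F]_m$ be the part that is multiplied by $e^{\mathrm im\theta}$ under $z\mapsto e^{\mathrm i\theta}z$. The nonzero parts of $\Phi$ are

$$[\Phi]_1=\overline{[\Phi]_{-1}}=-\tfrac12\nabla H,\qquad[\Phi]_3=\overline{[\Phi]_{-3}}=-\tfrac16z^3 .$$

Substitute $Z=z+\varepsilon u(z)+\varepsilon^2\tilde u(z)$ and match powers of $\varepsilon$ with (10):

$$Du\,(\mathrm iz)-\mathrm iu=\Phi-f_0,\qquad D\tilde u\,(\mathrm iz)-\mathrm i\tilde u=D\Phi\,u-Du\,f_0-f_1 .$$

The operator on the left multiplies the $m$th part by $\mathrm i(m-1)$. Both equations therefore have polynomial solutions vanishing at the origin, with

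$$f_0=[\Phi]_1,\qquad u=\sum_{m\ne1}\frac{[\Phi]_m}{\mathrm i(m-1)},\qquad f_1=[D\Phi\,u-Du\,f_0]_1 .$$

This proves (10) on bounded sets, with the remainder bounded in every $C^r$ norm.

On the shift-invariant set $\{\nabla H=0\}$, both $f_0$ and $[\Phi]_{-1}$ vanish. Writing $z_j=r_je^{\mathrm i\theta_j}$, we obtain there

$$u=\frac{\mathrm i}{12}z^3-\frac{\mathrm i}{24}\bar z^3,\qquad\operatorname{Re}u_j=-\frac{r_j^3}8\sin3\theta_j .$$

From (1),

$$(D\Phi\,u)_j=\big((I-Q)\operatorname{Re}u\big)_j+\tfrac12r_j^5\cos^2\theta_j\sin3\theta_j .$$

The first term contains only third harmonics. The first harmonic of the second is $\frac18r_j^5\sin\theta_j$, whose $m=1$ part is $-\frac{\mathrm i}{16}r_j^5e^{\mathrm i\theta_j}$. This proves (11).
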